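# Buying Data That Sellers Can Cherry-Pick: Quota Auctions and the Robust Price of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer procures samples from sellers whose costs and data distributions are private. Records are authentic, but a seller can draw extra ones and withhold any it likes. We determine the best second-score guarantee that survives this behavior, assuming scalar information, a known positive floor on costs, and a compactness condition on the model. A seller's *robust score* is the largest cost per unit of information among the types that can imitate it, at no greater cost, by discarding records. We construct an auction with binding delivery quotas in which honest bidding and full disclosure are dominant. The buyer's loss is asymptotically at most that of a known-quality second-score auction run on robust scores. Conversely, no dominant-strategy mechanism guarantees a smaller score for every number of sellers, except possibly at countably many costs per distribution. For a location parameter with unknown spherically symmetric noise, we prove both bounds for the actual mean squared error, with incentives required at every parameter value. There the robust score is the cost floor divided by the least Fisher information in a Huber contamination neighborhood. As the floor tends to zero, it diverges in dimensions one and two and stays bounded from dimension three on.

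## 1 Introduction

An organization that outsources data collection is paying for precision that it cannot observe in advance. Hu, Wainwright and Bates (2026), henceforth HWB, propose to buy precision at auction. A seller with cost $c$ and Fisher information $I$ per record has score $c/I$. The lowest reported score wins, and a test on the delivered data checks the quality claim. HWB show that nearly truthful reports form an approximate equilibrium. The buyer's loss is then asymptotically at most the known-quality value $2\sqrt{\beta s_{(2)}}$, where $\beta$ is her weight on accuracy and $s_{(2)}$ is the second-lowest score.

This analysis treats the delivered records as an unselected sample. An audit can establish that a record is real, but it can rarely establish that none is missing. Suppose that a seller draws from $N(\theta,V)$ and keeps a draw $x$ with probability $\exp\{-3(x-\theta)^2/(2V)\}$. It keeps half of its draws on average, and these have exactly the law $N(\theta,V/4)$. Its apparent score is halved. If it centers the filter at its own estimate of $\theta$, then $n$ delivered records display information about $4n/V$, although the draws behind them contain only about $2n/V$.

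A reward for measured quality is thus also a reward for cherry-picking. *At what price can information be bought when the seller chooses which records the buyer sees?*

### 1.1 Our contributions

First, we give an auction that needs neither a quality report nor a consistent estimator of quality. The winner commits to deliver records until finitely many nonnegative running totals reach a target. Honest bidding and full disclosure are exactly dominant for every $\beta$. Under a compactness condition, the buyer's loss is at most $(2+o(1))\sqrt{\beta s^\#_{(2)}}$, where $s^\#$ is the robust score (Theorem 1).

Second, we show that $s^\#$ is the smallest score for which such a guarantee can hold with any number of sellers, apart from jumps of $s^\#$ in the cost (Theorem 2 and Corollary 1). The lower bound allows fines, interaction and comparisons across sellers. These two results use HWB's convention that estimation error equals inverse information.

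Third, we drop that convention for location estimation with unknown spherically symmetric noise. We construct an estimator and prove matching bounds for its mean squared error, among mechanisms whose incentives hold at every $\theta$ (Theorem 3). A seller whose cost is $c$, when the floor is $c_0$, is priced as though a fraction $1-c_0/c$ of a larger sample had been adversarial. Proposition 1 shows how this discount depends on the dimension.

### 1.2 Related work

The score, the loss and the benchmark come from HWB, who build on Vickrey (1961); see Che (1993) for scoring auctions. HWB ask for mechanisms that handle quality without a parametric form, and Theorem 3 supplies one. Ananthakrishnan, Fallah and Jordan (2026) study free samples as quality signals and assume that they are not cherry-picked. Chen, Clinton and Kandasamy (2025) deter fabrication by comparing sellers whose costs and variance are known. Azar et al. (2026) show how to audit sums of nonnegative record weights cheaply, which is the form our quotas take.

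Withholding is the subject of the literature on hard evidence (Dye, 1985; Green and Laffont, 1986) and on strategically selected samples (Zhang, Cheng and Conitzer, 2019; Di Tillio, Ottaviani and Sørensen, 2021). The closest work is Gao (2023), where one sender with an exogenous mass of data imitates a better state by dropping observations. Our domination order is hers, applied to records per dollar. We add costly sampling, competing sellers and payments. Our admissibility condition adapts the principle of Bates et al. (2022) that low-quality agents should not profit from a statistical contract. The lower bound is a lemons argument (Akerlof, 1970).

The statistical tools are classical. Least informative distributions are due to Huber (1964). Donoho (1988) showed that nonparametric Fisher information can be certified from below but not from above. Our estimator follows Stone (1975) and Bickel (1982). The potential theory in Proposition 1 is familiar from shrinkage estimation (Brown, 1971; Stein, 1981; Fourdrinier, Strawderman and Wells, 1998). Our contribution there is to show that these objects set the price of data.

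## 2 Problem set-up

### 2.1 Statistical Goal

Records take values in a closed subset $\mathcal X$ of a Euclidean space. There are $M\ge2$ sellers. Seller $i$ can draw independent records from a law $P_i$ in a known model $\mathcal P$, and each record carries information $I(P_i)\in(0,\infty)$. If seller $i$ draws $N_i$ records, the buyer's expected loss is

$$
L=\beta\,\mathbb E[1/J]+\mathbb E[\text{total payment}],\qquad J=\sum_i N_i\,I(P_i). \tag{1}
$$

When one seller delivers all of its draws, this is the parametric-rate loss of HWB. In general, (1) credits the buyer even with withheld records, but treats neither selection nor a seller's assertions as additional information. Section 3.4 replaces $1/J$ by the error of an estimator.

### 2.2 Buyer-Seller Interaction

A seller's private *type* is a pair $(c,P)$, where $P\in\mathcal P$ and $c\ge c_0$ is the cost of one draw. The floor $c_0>0$ is known. The *score* of the type is $s(c,P)=c/I(P)$.

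Sellers are risk neutral and start with no records. A seller may sample sequentially and deliver any subset of its draws. It cannot invent, alter or duplicate a record, and the buyer does not see how many were drawn. A mechanism is any protocol of messages and deliveries, with integrable payments determined by what the buyer observes and by her own randomization. As in HWB, a seller that wins a contract is bound to deliver.

The measure $P/c$ describes the records a type obtains per dollar. Let

$$
\mathcal B_S=\{0\}\cup\{P/c:\ (c,P)\text{ is a type with } s(c,P)\ge S\}.
$$

**Assumption 1.** For every $S>0$, the set $\mathcal B_S$ is compact in the vague topology, that is, the topology generated by integrals of compactly supported continuous functions.

This holds whenever $\mathcal P$ is weakly compact and $I$ is weakly lower semicontinuous. It therefore covers the Gaussian model with mean and variance in compact intervals. It also holds in the nonparametric model of Section 3.4.

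**Definition 1.** A finite positive function $\tilde s$ on types is *attainable* if the following holds for every $M\ge2$. There are mechanisms indexed by $\beta$, with individually rational dominant strategies, under which every type profile satisfies

$$
\limsup_{\beta\to\infty} L/\sqrt\beta\ \le\ 2\sqrt{\tilde s_{(2)}}.
$$

Here $\tilde s_{(2)}$ is the second-lowest value of $\tilde s$ in the profile.

## 3 Main Results

We define the robust score, show that it is attainable, and show that it cannot be improved. We then turn to location estimation.

### 3.1 The Robust Score

Say that $(c',Q)$ *dominates* $(c,P)$ if $Q/c'\ge P/c$ as measures. A dominating type can generate exact draws from $P$, at expected cost $c$ each, by rejection sampling. Define the **robust score**

$$
s^\#(c,P)=\sup\{s(c',Q):\ (c',Q)\text{ is a type that dominates }(c,P)\}. \tag{2}
$$

It is at least $s(c,P)$, is nondecreasing in $c$, and equals $s(c,P)$ at $c=c_0$. Call a type *regular* if $c=c_0$ or if $s^\#(\cdot,P)$ is left-continuous at $c$. For each $P$, all but countably many costs are regular.

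For example, take the Gaussian model with variances at most $\overline V$. If $(c',N(\theta',V'))$ dominates $(c,N(\theta,V))$, then comparing tails gives $V'\ge V$, and comparing densities at $\theta$ gives $c'\sqrt{V'}\le c\sqrt V$. These conditions suffice when $\theta'=\theta$. Maximizing $c'V'$ yields

$$
s^\#=cV\cdot\min\Big\{c/c_0,\ \sqrt{\overline V/V}\Big\}.
$$

This is an increasing function of $c\sqrt V$. Cherry-picking therefore changes the ranking of sellers from cost times variance to cost times standard deviation.

### 3.2 Second-Score Mechanism with Delivery Quotas

A *contract* $(F,S)$ consists of a *rating* $S>0$ and a finite nonempty set $F$ of bounded measurable functions $f:\mathcal X\to[0,\infty)$. Its *prize* is $R=\sqrt{\beta S}$. A collection $D$ of records *fulfils* the contract if

$$
\sum_{x\in D}f(x)\ge R\qquad\text{for every }f\in F. \tag{3}
$$

Write $g_F(P)=\min_{f\in F}\mathbb E_Pf$. The contract is *admissible* if

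$$
g_F(Q)\le\max\{c_0,\ S\,I(Q)\}\qquad\text{for every }Q\in\mathcal P. \tag{4}
$$

Under (4), every law either fills the quotas too slowly to cover the lowest possible cost, or supplies information at a price of at most $S$.

Fix $\gamma\in(0,1)$. A *catalogue* is a finite set of admissible contracts, each satisfying $c_0\le R$ and $f\le\gamma R$ for all $f\in F$.

> **Mechanism 1. Second-Score Quota Auction.**
>
> 1. **Bidding:** The buyer publishes a catalogue. Each seller opts out or bids one of its ratings.
> 2. **Selection:** The lowest bid wins, with ties resolved by seller index.
> 3. **Threshold:** Let $\ell$ be the highest rating with which the winner would still have won.
> 4. **Contract:** The winner chooses a contract with rating at most $\ell$.
> 5. **Delivery:** The winner delivers a collection $D$ that fulfils the contract, and is paid $R-c_02^{-|D|}$.

The small deduction only breaks indifference about withholding. Let $\tau$ be the least $n$ such that the first $n$ draws fulfil the contract, and put

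$$
\pi(F,S)=R-\mathbb E\big[c\tau+c_02^{-\tau}\big].
$$

The *honest strategy* bids the lowest rating of a contract with $\pi\ge0$, and opts out if there is none. After winning, it chooses an available contract with the largest $\pi$, draws $\tau$ records and delivers them all.

**Theorem 1.** *Mechanism 1 has the following properties.*

*(a) For every $\beta$ and every catalogue, the honest strategy is weakly dominant and individually rational. If $\pi>-\infty$ for a contract, every optimal way to fulfil it almost surely draws exactly $\tau$ records and delivers all of them.*

*(b) If an honest winner chooses a contract with rating $S$, then*

$$
L\le\Big(1+\frac1{1-\gamma}\Big)\sqrt{\beta S}.
$$

*(c) Under Assumption 1, there are catalogues depending only on $(\mathcal P,I,c_0,\beta)$ with which Mechanism 1 attains $s^\#$.*

The proof is in Appendix A.1.

Because every $f$ is nonnegative, no record can hurt the seller that discloses it. Low quality is penalized by the extra sampling needed to meet the quotas, so no contract is ever voided. This obligation can be capped: replacing each $f$ by $(1-\delta)f+\delta c_0$ preserves (4) and gives $\tau\le\lceil R/(\delta c_0)\rceil$.

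### 3.3 Optimality of the Robust Score

The robust score charges each seller for its worst imitator. A buyer might hope to avoid this with fines, cross-checks, or rewards for admitting low quality. None of these helps when imitators are common enough.

**Theorem 2.** *Let $t$ be a regular type and let $0<S<s^\#(t)$. There is a prior on at most two types, giving $t$ positive probability, with the following property. Draw any number of sellers independently from it. In every Bayesian Nash equilibrium of every mechanism with nonnegative interim utilities,*

$$
\mathbb E[\text{total payment}]\ge S\,\mathbb E[J]. \tag{5}
$$

*Consequently the loss, averaged over the prior, is at least $2\sqrt{\beta S}$ for every $\beta$.*

**Corollary 1.** *Every attainable $\tilde s$ satisfies $\tilde s\ge s^\#$ at every regular type.*

Both proofs are in Appendix A.2. Any purchase from $t$ leaves a rent to each cheaper type that can imitate it. When such types are frequent, these rents exceed the saving from buying better data.

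In applications the sellers' laws share one parameter $\theta$. The lower bound then applies provided that the supremum in (2) can be approached by laws with the same $\theta$ as $P$. This is so in the Gaussian model and in the model below.

### 3.4 Location Estimation with Unknown Noise

Let $\Theta\subset\mathbb R^d$ be a known closed ball of positive radius. Seller $i$ observes $X=\theta+\xi$, where $\theta\in\Theta$ is common to all sellers. The law of $\xi$ is private, invariant under orthogonal maps, and otherwise arbitrary with finite Fisher information. For $d=1$ this is the classical symmetric location model.

For a vector field $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and a finite measure $\nu$, set

$$
w_\psi=\frac{2\operatorname{div}\psi-|\psi|^2}{d},\qquad k_\psi=-\min w_\psi,\qquad I(\nu)=\sup_\psi\int w_\psi\,d\nu .
$$

This is the standard variational form of Fisher information per coordinate. It is finite exactly when $\nu$ has a density $v^2$ with $0\le v\in H^1(\mathbb R^d)$, and then $I(\nu)=\frac4d\int|\nabla v|^2$. It is convex, positively homogeneous and vaguely lower semicontinuous. Symmetry about a point of $\Theta$ is preserved by vague limits, so Assumption 1 holds. For $K\ge1$, define

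$$
I_K(P)=\min\{I(\nu):\ \nu\ge P,\ \nu(\mathbb R^d)\le K\}.
$$

We now modify Definition 1 in three ways:

- The term $1/J$ in (1) becomes $|\hat\theta-\theta|^2/d$, for an estimator $\hat\theta$ computed by the buyer, and $L$ is maximized over $\theta\in\Theta$.
- A seller's strategy may depend on its cost and noise law, but not on $\theta$.
- That strategy must be dominant and individually rational at every $\theta$, hence under every belief about $\theta$.

We call a score that meets this definition *attainable in mean square*. We assume that the buyer sees the order in which the delivered records were drawn, though not the gaps between them.

**Theorem 3.** *In the location model:*

*(a) Every type is regular. With $K=c/c_0$ and $\varepsilon=1-c_0/c$,*

$$
s^\#(c,P)=\frac{c}{I_K(P)}=\frac{c_0}{\inf_H I\big((1-\varepsilon)P+\varepsilon H\big)},
$$

*where $H$ ranges over probability laws.*

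*(b) The score $s^\#$ is attainable in mean square, and every score attainable in mean square is at least $s^\#$.*

The proof is in Appendix A.3.

For Gaussian noise and $d=1$, the robust score is $c_0$ times Huber's minimax variance. The contamination level is set by costs. A budget that buys $n$ records at cost $c$ buys $Kn$ at the floor, so the delivered records could be a fraction $1-\varepsilon$ of a larger sample.

The next result describes what remains when the buyer knows little about the floor, so that $K$ is large.

**Proposition 1.** *Let $P$ belong to the location model and have density $p$.*

*(a) If $d\le2$, then $I_K(P)\to0$ as $K\to\infty$.*

*(b) If $d\ge3$, then $I_K(P)\ge\frac{(d-2)^2}{d}\,\mathbb E_P|X-\theta|^{-2}>0$ for all $K$. For Gaussian noise,*

$$
\lim_{K\to\infty}\frac{I_K(P)}{I(P)}=2\,\mathbb P(\chi^2_d\le2d-4)-\mathbb P(\chi^2_{d+2}\le2d-4).
$$

*(c) For $K>1$, we have $I_K(P)=I(P)$ if and only if $\sqrt p$ is superharmonic. Such laws exist if and only if $d\ge5$.*

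The proof is in Appendix A.4. In particular, for $d\le4$, every seller above the cost floor has a robust score strictly larger than its true score.

## 4 Numerical results

We evaluate the formulas for a Gaussian seller in the location model. For $d=1$, Huber (1964) shows that the least information in the $\varepsilon$-contamination neighborhood of $N(0,1)$ is $(1-\varepsilon)(2\Phi(\kappa)-1)$, where

$$
2\Phi'(\kappa)/\kappa-2\Phi(-\kappa)=\varepsilon/(1-\varepsilon).
$$

Hence $I_K/I=2\Phi(\kappa)-1$. The last row of the table is $\sqrt{I/I_K}$, the factor by which the guarantee exceeds the known-quality benchmark when the sellers have this type.

| $d$ | 1 | 1 | 1 | 1 or 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|---|---|
| $c/c_0$ | 1.25 | 2 | 5 | $\to\infty$ | $\to\infty$ | $\to\infty$ | $\to\infty$ |
| $I_K/I$ | 0.61 | 0.34 | 0.13 | 0 | 0.70 | 0.86 | 0.99 |
| Loss factor | 1.28 | 1.72 | 2.8 | $\infty$ | 1.19 | 1.08 | 1.004 |

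The effect is substantial for a scalar parameter, even with little uncertainty about costs. For a ten-dimensional parameter it is negligible.

## 5 Discussion

When sellers can withhold records, the cost of private quality generally does not vanish with the sample size. It is described by replacing each score with that of the seller's worst imitator, and a quota auction attains the resulting guarantee with exact incentives.

The results have several limits. We prove no rate of convergence, and we do not address efficient construction of the catalogues. Optimality concerns guarantees valid for every number of sellers; in a small market the buyer may do better by paying imitators to stay out. The lower bound uses a deviation tailored to $\theta$, so it does not cover mechanisms that rely on sellers being uncertain about $\theta$. The dimension thresholds use spherical symmetry. Finally, information is scalar throughout. Sellers with complementary information matrices, who can also withhold records, are a natural next case.

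## A Proof of Theorems and Propositions

The three lemmas stated in this section are proved in Appendix B.

### A.1 Proof of Theorem 1

**Part (a).** Suppose that the winner draws $N$ records and delivers a fulfilling subset $D$. Adding records preserves (3), so $N\ge\tau$. The map $n\mapsto cn+c_02^{-n}$ is strictly increasing on the nonnegative integers. On every sample path, therefore,

$$
cN+c_02^{-|D|}\ \ge\ cN+c_02^{-N}\ \ge\ c\tau+c_02^{-\tau},
$$

with equality throughout only if $|D|=N=\tau$. So $\pi(F,S)$ is the optimal expected profit from the contract, and the claim about delivery follows.

Now fix the rivals' bids. Either the seller cannot win, or it wins exactly when it bids at most a threshold $\ell$ that does not depend on its own bid. Winning is worth $\max\{\pi(F,S):S\le\ell\}$. This value is nonnegative exactly when the honest strategy bids at most $\ell$. The honest strategy thus earns the larger of this value and zero, which no strategy can exceed.

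**Part (b).** Choose $f\in F$ with $\mathbb E_Pf=g:=g_F(P)$, and let $Z_n=\sum_{j\le n}f(X_j)$. Since $\pi\ge0$, we have $c\,\mathbb E\tau<R$. Wald's identity gives $g\,\mathbb E\tau=\mathbb EZ_\tau\ge R$. Hence $g>c\ge c_0$, and (4) forces $g\le S\,I(P)$.

We next use the inverse-sampling idea of Haldane (1945). Let $\sigma=\min\{n:Z_n\ge R\}$. Then $2\le\sigma\le\tau$ and $Z_{\sigma-1}\ge(1-\gamma)R$. Since $f\ge0$, the event $\{\sigma=n\}$ equals $\{Z_{n-1}<R\le Z_n\}$. It is therefore invariant under permutations of the first $n-1$ draws, so

$$
g=\mathbb Ef(X_1)=\mathbb E\Big[\frac{Z_{\sigma-1}}{\sigma-1}\Big]\ge(1-\gamma)R\,\mathbb E[1/\tau].
$$

It follows that

$$
L\le R+\frac{\beta}{I(P)}\,\mathbb E[1/\tau]\le R+\frac{\beta S}{(1-\gamma)R}=\Big(1+\frac1{1-\gamma}\Big)R.
$$

**Part (c).** Let $\mathcal H$ be a countable subset of the nonnegative, compactly supported continuous functions on $\mathcal X$ that is dense in the supremum norm.

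**Lemma 1.** *Under Assumption 1, $s^\#(c,P)$ is finite. For every $S>s^\#(c,P)$ there is an admissible contract $(F,S)$ with $F\subset\mathcal H$ and $g_F(P)>c$.*

Enumerate the admissible contracts with $F\subset\mathcal H$ and $S$ rational. For $\beta>1$, set $\gamma=\beta^{-1/4}$. Let the catalogue consist of those among the first $\lceil\beta\rceil$ contracts that satisfy $c_0\le R$ and $f\le\gamma R$ for all $f\in F$. Each enumerated contract belongs to the catalogue for all large $\beta$.

Fix a rational $S>s^\#_{(2)}$. Apply Lemma 1 to either of the two sellers with the lowest robust scores. For $f\in F$, let $\sigma_f$ be the time at which quota $f$ is met. The strong law gives $\sigma_f/R\to1/\mathbb E_Pf$ almost surely. Wald's identity gives $R\le\mathbb E_Pf\cdot\mathbb E\sigma_f\le R+\sup f$, so by Scheffé's lemma the convergence also holds in $L^1$. Since $\tau=\max_f\sigma_f$,

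$$
\pi(F,S)/R\to1-c/g_F(P)>0.
$$

For large $\beta$, both sellers bid at most $S$, so $\ell\le S$. Part (b) gives $\limsup L/\sqrt\beta\le2\sqrt S$. Let $S$ decrease to $s^\#_{(2)}$. ∎

### A.2 Proof of Theorem 2 and Corollary 1

Write $t=(c,P)$. If $c=c_0$, use the point mass at $t$. Then $S<s(t)$, and (5) follows from individual rationality.

Otherwise, regularity gives $c_1\in[c_0,c)$ and a type $t'=(c',Q)$ that dominates $(c_1,P)$ and satisfies $c'\ge S\,I(Q)$. Comparing total masses shows that $c'\le c_1$, so $t'\neq t$. Give $t$ probability $\lambda$ and $t'$ probability $1-\lambda$, where $\lambda>0$ is small enough that

$$
(1-\lambda)(c-c_1)\ge\lambda S\,I(P).
$$

Fix a seller. Let $U,U'\ge0$ be its interim utilities as types $t,t'$, and let $n,n'$ be its expected numbers of draws. These are finite because payments are integrable.

Type $t'$ has the following deviation. It runs the strategy of $t$. Whenever that strategy calls for a record, it samples from $Q$ until a draw is accepted, accepting $x$ with probability

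$$
\frac{c'}{c_1}\frac{dP}{dQ}(x)\le1.
$$

Each accepted record has law $P$ and expected cost $c_1$, independently of the past. Since types are independent, the buyer's observations have the same law as when the seller is of type $t$. Therefore

$$
U'\ge U+(c-c_1)n\ge(c-c_1)n.
$$

The expected payment to the seller is

$$
\begin{aligned}
\lambda(U+cn)+(1-\lambda)(U'+c'n')&\ge(1-\lambda)(c-c_1)n+(1-\lambda)c'n'\\
&\ge S\big[\lambda nI(P)+(1-\lambda)n'I(Q)\big].
\end{aligned}
$$

Summing over sellers gives (5). By Jensen's inequality, the average loss is at least $\beta/\mathbb EJ+S\,\mathbb EJ\ge2\sqrt{\beta S}$.

For the corollary, let $\tilde s$ be attainable. Dominant strategies form a Bayesian Nash equilibrium under the prior above. For fixed $M$ there are finitely many profiles, so letting $\beta\to\infty$ gives $\sqrt S\le\mathbb E\sqrt{\tilde s_{(2)}}$. As $M\to\infty$, the probability that at least two sellers have type $t$ tends to one. On that event $\tilde s_{(2)}\le\tilde s(t)$, and elsewhere $\tilde s_{(2)}$ is bounded independently of $M$. Hence $S\le\tilde s(t)$. Let $S$ increase to $s^\#(t)$. ∎

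### A.3 Proof of Theorem 3

**Lemma 2.** *The minimum defining $I_K(P)$ is attained by a measure that is spherically symmetric about $\theta$, and*

$$
I_K(P)=\sup_\psi\big\{\mathbb E_Pw_\psi-(K-1)k_\psi\big\}.
$$

**Part (a).** A type $(c',Q)$ dominates $(c,P)$ exactly when $\nu=(c/c')Q$ satisfies $\nu\ge P$. The constraint $c'\ge c_0$ reads $\nu(\mathbb R^d)\le K$, and the score of the type is $c/I(\nu)$. By Lemma 2, some minimizing $\nu$ corresponds to a type with the same $\theta$. Hence $s^\#=c/I_K(P)$.

Any unused mass can be added to $\nu$ as a Gaussian of arbitrarily large variance. Since $I$ is subadditive, this adds arbitrarily little information. Thus

$$
I_K(P)=\inf_HI\big(P+(K-1)H\big)=K\inf_HI\big((1-\varepsilon)P+\varepsilon H\big).
$$

Finally, $I_K(P)$ is positive and finite, and Lemma 2 shows that it is convex in $K$. It is therefore continuous for $K>1$, and every type is regular.

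**Part (b), upper bound.** We use Mechanism 1 with shift-invariant contracts. For $\psi\ne0$ and $S>0$, write $w=w_\psi$ and $k=k_\psi$, and set

$$
\alpha=(1/S+k/c_0)^{-1},\qquad f=\alpha(w+k)\ge0.
$$

Here $k>0$, because $\int w\,dx<0$. The prize is $R=\sqrt{\beta S}$, and $D$ fulfils the contract $(\psi,S)$ if

$$
\sup_{a\in\mathbb R^d}\ \sum_{x\in D}f(x-a)\ge R.
$$

Adding records preserves this condition, and the law of $\tau$ does not depend on $\theta$. The proof of Theorem 1(a) therefore applies, and the honest strategy does not depend on $\theta$. Put

$$
G=\sup_a\mathbb E\,w(X-a)\ge0,\qquad g=\alpha(G+k).
$$

**Lemma 3.** *Fix $(\psi,S)$ and let $R\to\infty$. Uniformly over noise laws, $\mathbb E\tau=(1+o(1))R/g$. Moreover, there is an estimator based on $X_1,\dots,X_\tau$ such that*

$$
\mathbb E|\hat\theta-\theta|^2/d\le(1+o(1))\,S/R,
$$

*uniformly over $\theta\in\Theta$ and over the noise laws with $c_0\mathbb E\tau\le R$.*

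Enumerate the contracts with $S$ rational and $\psi$ in a countable set of nonzero fields that is dense in $C_c^\infty$ for the $C^1$ norm. A contract chosen by an honest winner has $\pi\ge0$, hence $c_0\mathbb E\tau\le R$. By Lemma 3, its loss is at most $(2+o(1))\sqrt{\beta S}$, uniformly over winners and $\theta$. Let the catalogue be an initial segment of the enumeration. Let its length tend to infinity slowly enough that this $o(1)$ is uniform over the catalogue and all prizes are at least $c_0$.

Now let $S>s^\#(c,P)$ be rational. By Lemma 2, some enumerated $\psi$ satisfies $\mathbb E_Pw-(K-1)k>c/S$. This gives $G+k>c/\alpha$, that is, $g>c$. By Lemma 3, the contract $(\psi,S)$ is profitable for all large $\beta$. Applying this to the two sellers with the lowest robust scores proves the upper bound, as in Theorem 1(c).

**Part (b), lower bound.** Use the prior from Theorem 2. By Lemma 2, its two noise laws can be chosen spherically symmetric and independent of $\theta$. Incentives hold at every $\theta$, so (5) holds at every $\theta$.

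Draw $\theta$ from a density $\varpi=b^2$, with $b$ smooth and supported in the interior of $\Theta$. We may assume that $\hat\theta\in\Theta$ and $\mathbb EJ<\infty$. We follow the proof of the van Trees inequality (Gill and Levit, 1995). List all records drawn as $X_1,\dots,X_N$, and let $p_j$ be the noise density of the seller that drew $X_j$. Put

$$
\zeta=\nabla\log\varpi(\theta)+\sum_{j\le N}\nabla_\theta\log p_j(X_j-\theta).
$$

Strategies do not depend on $\theta$. So the joint density of $\theta$ and the full history depends on $\theta$ only through $\varpi(\theta)\prod_jp_j(X_j-\theta)$, whose factors lie in $W^{1,1}$. Integration by parts in $\theta$ gives $\mathbb E[(\hat\theta-\theta)\cdot\zeta]=d$. The summands of $\zeta$ are martingale differences, so $\mathbb E|\zeta|^2=d\,(I(\varpi)+\mathbb EJ)$. By the Cauchy–Schwarz inequality and (5), the average loss is at least

$$
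\frac{\beta}{\mathbb EJ+I(\varpi)}+S\,\mathbb EJ\ \ge\ 2\sqrt{\beta S}-S\,I(\varpi).
$$

The proof of Corollary 1 now applies unchanged. ∎

### A.4 Proof of Proposition 1

Translate so that $\theta=0$. Write $u=\sqrt p$ and $\mathcal D(v)=\int|\nabla v|^2$. Then $I_K(P)$ is the minimum of $\frac4d\mathcal D(v)$ over $v\in H^1$ with $v\ge u$ and $\int v^2\le K$.

**Part (a).** For $d\le2$ there are compactly supported $\eta_n\in H^1$, with values in $[0,1]$ and equal to one on $\{|x|\le n\}$, such that $\mathcal D(\eta_n)\to0$. One can take linear cutoffs for $d=1$ and logarithmic cutoffs for $d=2$. For $A>0$,

$$
\mathcal D\big(\max\{u,A\eta_n\}\big)\le A^2\mathcal D(\eta_n)+\int_{\{u>A\}\cup\{|x|>n\}}|\nabla u|^2.
$$

Each function $\max\{u,A\eta_n\}$ is feasible for large $K$. Let $n\to\infty$ and then $A\to\infty$.

**Part (b).** Hardy's inequality states that $\mathcal D(v)\ge\frac{(d-2)^2}{4}\int v^2/|x|^2$ for $v\in H^1$ and $d\ge3$. Together with $v\ge u$, it gives the first claim.

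For the second, scale so that $P$ is standard Gaussian. Let $r^2=2d-4$, and take the positive-part James–Stein field $\psi(x)=\min\{1,r^2/|x|^2\}\,x$. A direct calculation gives

$$
w_\psi(x)=\frac{2d-|x|^2}{d}\,\mathbf 1\{|x|\le r\}\ \ge0.
$$

The field is bounded and Lipschitz. Expanding $\int|2\nabla v+\psi v|^2\ge0$ and integrating by parts shows that every feasible $v$ satisfies

$$
\tfrac4d\mathcal D(v)\ge\int w_\psi v^2\ge\mathbb E_Pw_\psi.
$$

The right side equals the stated chi-squared expression.

Conversely, let $v=u$ for $|x|\le r$ and $v=u(r)(r/|x|)^{d-2}$ otherwise. Then $2\nabla v=-\psi v$, and $v\ge u$ because $|\psi(x)|\le|x|$. The same expansion now gives $\frac4d\mathcal D(v)=\mathbb E_Pw_\psi$, since the boundary term at radius $\rho$ is $O(\rho^{2-d})$. The functions $u+(v-u-\delta)_+$ are feasible for large $K$, and their energies converge to $\mathcal D(v)$ as $\delta\downarrow0$.

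**Part (c).** The function $u$ is superharmonic exactly when $\int\nabla u\cdot\nabla h\ge0$ for all nonnegative $h\in H^1$. In that case $\mathcal D(u+h)\ge\mathcal D(u)$ for all such $h$, so $I_K=I$. Conversely, if $K>1$, then $u+\delta h$ is feasible for small $\delta>0$. Hence $I_K=I$ forces $\int\nabla u\cdot\nabla h\ge0$.

A nonnegative superharmonic function on $\mathbb R^d$ is constant if $d\le2$. If $d\ge3$ and the function is not zero, the minimum principle bounds it below by a positive multiple of $|x|^{2-d}$ for large $|x|$. Square integrability therefore requires $d\ge5$. For $d\ge5$, the function $(1+|x|^2)^{-(d-2)/2}$ is superharmonic and lies in $H^1$. ∎

## B Technical Details

### B.1 Proof of Lemma 1

Let $\mu=P/c$. The compact sets $\{\nu\in\mathcal B_S:\nu\ge\mu\}$ decrease in $S$. Their intersection is empty, because $\bigcap_S\mathcal B_S=\{0\}$. So one of them is empty, and $s^\#(c,P)<\infty$.

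Let $S>s^\#(c,P)$. No $\nu\in\mathcal B_S$ satisfies $\nu\ge\mu$. For each such $\nu$ there is therefore a nonnegative, compactly supported continuous $f$ with $\int f\,d\nu<\int f\,d\mu$. After rescaling and approximating, we may take $f\in\mathcal H$ with

$$
\int f\,d\nu<1<\int f\,d\mu.
$$

The open sets $\{\nu':\int f\,d\nu'<1\}$ cover $\mathcal B_S$. Let $F$ index a finite subcover. Then $g_F(P)>c$. For every $Q\in\mathcal P$, the measure $Q/\max\{c_0,S\,I(Q)\}$ lies in $\mathcal B_S$, so some $f\in F$ has integral below one against it. This gives (4). ∎

### B.2 Proof of Lemma 2

We use the minimax theorem of Fan (1953). It states that $\min_x\sup_y=\sup_y\min_x$ when $x$ ranges over a compact convex set, $y$ ranges over a convex set, and the function is lower semicontinuous and convex in $x$ and concave in $y$.

The set $\{\nu\ge P:\nu(\mathbb R^d)\le K\}$ is convex and vaguely compact. The integral $\int w_\psi\,d\nu$ is continuous and affine in $\nu$, and concave in $\psi$. For fixed $\psi$, its minimum over $\nu$ is $\mathbb E_Pw_\psi-(K-1)k_\psi$, obtained by placing mass $K-1$ at a minimizer of $w_\psi$. The formula follows.

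Averaging a minimizer over the orthogonal maps that fix $\theta$ preserves feasibility. By convexity, it does not increase $I$. ∎

### B.3 Proof of Lemma 3

Constants below depend only on $d,\Theta,c_0,\psi$ and $S$. Set $m=\lceil R^{3/4}\rceil$ and $h=R^{-1/3}$.

**Step 1: the stopping time.** Since $f=\alpha k$ outside a compact set,

$$
R/\sup f\le\tau\le n_1:=\lceil R/(\alpha k)\rceil.
$$

In particular $\tau>m$ for large $R$. Let $P_n$ be the empirical law of the first $n$ draws, and let $\Delta_n$ be the supremum distance between the distribution functions of $P_n$ and $P$. Kiefer (1961) gives $\mathbb P(\Delta_n>t)\le C_de^{-nt^2}$ for every law on $\mathbb R^d$. The event

$$
\mathcal E=\{\Delta_n\le h\text{ for all }m\le n\le n_1\}
$$

therefore has probability $1-o(R^{-2})$. For $q\in C_c^\infty$, integrating by parts in each coordinate gives

$$
|(P_n-P)q|\le\Delta_n\,\|\partial_1\cdots\partial_dq\|_{L^1}. \tag{6}
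$$

On $\mathcal E$ it follows that $\sup_a\sum_{j\le n}f(X_j-a)=n(g+O(h))$ for $m\le n\le n_1$. Since $g\ge\alpha k$, we obtain $\tau=(1+O(h))R/g$ on $\mathcal E$. Hence $\mathbb E\tau=(1+O(h))R/g$.

Assume from now on that $c_0\mathbb E\tau\le R$. Then $g\ge c_0-O(h)$, so

$$
G=g/\alpha-k=g/S+k(g/c_0-1)\ge g/S-O(h). \tag{7}
$$

In particular, $G$ is bounded away from zero.

**Step 2: a preliminary center.** In Steps 2 and 3 we use only the first $m$ records and work on the event $\mathcal E_m=\{\Delta_m\le h\}\supset\mathcal E$.

Following Schuster and Narvarte (1973), choose $\tilde\theta_l$ to minimize the Kolmogorov distance between the empirical law of coordinate $l$ and its reflection about $\tilde\theta_l$. At $\theta_l$ this distance is at most $2h$. The true marginal is therefore within $4h$ of its own reflection about $\tilde\theta_l$, which is its translate by $\delta=2(\tilde\theta_l-\theta_l)$. If $\delta\neq0$, every half-open interval of length $|\delta|$ thus has marginal mass at most $4h$.

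On the other hand, $w$ is bounded with compact support and $G$ is bounded below. So some interval of a fixed length $L_0$ has marginal mass at least a fixed $p_0>0$. Covering this interval gives $p_0\le4h(L_0/|\delta|+2)$. Hence $\tilde\theta-\theta=O(h)$.

**Step 3: an estimating function.** Choose $a$ to maximize $P_mw(\cdot-a)$ to within $h$, and define

$$
\varphi(z)=\int O^{\mathsf T}\psi(Oz+\tilde\theta-a)\,dO,
$$

where $dO$ is the Haar probability measure on the orthogonal group. For a fresh noise variable $\xi$, put

$$
A=\mathbb E\operatorname{div}\varphi(\xi)/d,\qquad B=\mathbb E|\varphi(\xi)|^2/d.
$$

Since $\varphi(Oz)=O\varphi(z)$, spherical symmetry gives $\mathbb E\varphi(\xi)=0$ and $\mathbb E\,D\varphi(\xi)=A\cdot\mathrm{Id}$. Moreover,

$$
2A-B=\mathbb E\,w_\varphi(\xi)\ge\mathbb E\,w(\xi+\tilde\theta-a)\ge G-O(h).
$$

The first inequality uses concavity of $\psi\mapsto w_\psi$ and the symmetry of $\xi$. The second uses Step 2, the Lipschitz continuity of $w$, and (6). Thus $A$ is bounded away from zero. Since $A^2\ge B(2A-B)$,

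$$
B/A^2\le(1+O(h))/G\qquad\text{on }\mathcal E_m. \tag{8}
$$

**Step 4: one Newton step.** Let $\hat\theta$ be the projection onto $\Theta$ of

$$
\bar\theta=\tilde\theta+\frac{d\sum_{m<j\le\tau}\varphi(X_j-\tilde\theta)}{\sum_{m<j\le\tau}\operatorname{div}\varphi(X_j-\tilde\theta)},
$$

with $\bar\theta=\tilde\theta$ if the denominator vanishes. Write $n=\tau-m$, $\xi_j=X_j-\theta$ and $Z=\sum_{m<j\le\tau}\varphi(\xi_j)$.

The entries of $D\varphi$ are averages, with bounded coefficients, of rotated translates of fixed $C_c^\infty$ functions. So (6) applies to them with a uniform constant, and on $\mathcal E$,

$$
\sum_{m<j\le\tau}D\varphi(\xi_j)=nA\cdot\mathrm{Id}+O(hR).
$$

The second derivatives of $\varphi$ are uniformly bounded. Taylor expansion on $\mathcal E$ therefore gives

$$
\begin{aligned}
\sum_{m<j\le\tau}\varphi(X_j-\tilde\theta)&=Z+nA(\theta-\tilde\theta)+O(h^2R),\\
\frac1d\sum_{m<j\le\tau}\operatorname{div}\varphi(X_j-\tilde\theta)&=nA+O(hR).
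\end{aligned}
$$

Since $n=(1+o(1))R/g$ on $\mathcal E$ and $h^2=o(R^{-1/2})$,

$$
|\bar\theta-\theta|\le(1+o(1))\frac{g\,|Z|}{RA}+o(R^{-1/2})\qquad\text{on }\mathcal E.
$$

Given the first $m$ records, $Z$ is a sum of independent, bounded, centered vectors, stopped at a bounded stopping time. Wald's second identity and (8) give

$$
\mathbb E\big[\mathbf 1_{\mathcal E_m}|Z|^2/A^2\big]=d\,\mathbb E\big[\mathbf 1_{\mathcal E_m}\,nB/A^2\big]\le(1+o(1))\frac{dR}{gG}.
$$

Projection onto $\Theta$ does not increase the error. Outside $\mathcal E$, the error is at most the diameter of $\Theta$. Combining these bounds with (7),

$$
\mathbb E|\hat\theta-\theta|^2/d\le(1+o(1))\frac{g}{RG}+o(1/R)\le(1+o(1))\frac SR.\qquad∎
$$
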